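\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Dense swarms jam]{Dense swarms jam: the classical rendezvous algorithm on random configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithm of Ando, Suzuki and Yamashita (ASY) merges any connected planar swarm of point robots with unit visibility. Hegarty, Martinsson and Zhelezov asked how fast it does so when $N$ robots are scattered independently and uniformly in a disc of radius $n$. We prove that, if the density $\lambda=N/\pi n^2$ is at least a large constant times $\log n$, then asymptotically almost surely it needs at least $\min\{n\lambda^{\gamma},(1-o(1))n^2\}$ rounds, where $\gamma>0$ is a small absolute constant. The bound holds for every motion, even a centrally planned one, in which each robot stays within sight of both the old and the new positions of its neighbors. For this class it has the right form, since central planning achieves $O(n^{1+\delta}\lambda)$ rounds for every $\delta>0$. When $N$ exceeds a large fixed power of $n$, we show that the ASY-algorithm takes $(1+o(1))n^2$ rounds. At such densities, and for any convex region with smooth, positively curved boundary, the swarm follows the curve shortening flow and the running time is asymptotic to the area divided by $\pi$.
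\end{abstract}

\maketitle
\setcounter{section}{-1}

\section{Notation}

The symbols $O$, $o$, $\Omega$ and $\Theta$ have their usual meanings, and $n$ is always assumed to be sufficiently large. An event holds asymptotically almost surely (a.a.s.) if its probability tends to one as $n\to\infty$. In addition:
\par (i) $|\cdot|$ denotes the norm of a vector, the area of a region or the length of an arc.
\par (ii) $B_r(x)$ is the open disc of radius $r$ about $x\in\R^2$.
\par (iii) The letters $e$ and $f$ denote unit vectors, and $\int\cdots\,de$ is an integral against the uniform probability measure on the unit circle.

\section{Introduction}\label{sect:intro}

A crowd is standing in a field in thick fog and wishes to assemble in one spot. Its members agree on an obvious precaution: never step out of sight of anyone you can currently see. One might expect a well-filled field to be the easy case, since then the crowd is in little danger of falling apart. We shall prove that the precaution makes such a crowd seize up, however cleverly it is directed.

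The mathematical version of the story is the \emph{multi-agent rendezvous problem}. There are $N$ point robots in the plane, moving in synchronous rounds. Two robots are \emph{neighbors} if they are at distance at most one, and we count each robot among its own neighbors. The resulting \emph{visibility graph} is initially connected, and the robots must merge at a single point.

The classical solution is due to Ando, Suzuki and Yamashita \cite{ASY,AOSY}. A robot at $p$ finds the center $c$ of the smallest disc containing its neighbors. Call a point $q$ \emph{admissible} if it is within distance $\frac12$ of the midpoint of $p$ and $y$ for every neighbor $y$, that is,
\begin{equation}\label{eq:adm}
|2q-p-y|\le 1\qquad\text{for every neighbor } y.
\end{equation}
The robot moves to the admissible point of the segment $[p,c]$ which is closest to $c$. Note that $(p+c)/2$ is always admissible. We call this the ASY-algorithm; it is also known as Go-To-The-Center.

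Its worst case is well understood. Mart\'inez, Bullo, Cort\'es and Frazzoli \cite{MBCF} treated robots on a line. In the plane, Degener et al.\ \cite{De} proved a tight bound of $\Theta(N^2)$ rounds. Castenow et al.\ \cite{Ca} proved that
\begin{equation}\label{eq:worst}
\text{ASY merges every connected configuration of diameter $\Delta$ in $O(\Delta^2+1)$ rounds.}
\end{equation}
The standard slow example is a regular polygon with unit sides, which is as far from a well-filled field as one can get.

Hegarty, Martinsson and Zhelezov \cite{HMZ} proposed to study generic configurations instead. They placed the robots independently and uniformly in a disc of radius $n$, with density
\[
\lambda:=\frac{N}{\pi n^2}
\]
at least a large constant times $\log n$. For $N=o(n^3)$ they showed that robots with certain powers of local communication can a.a.s.\ merge in time $O(n)$. They asked for the actual rate of convergence of classical algorithms, and of ASY in particular, on such configurations. Their lower bounds for ASY come from charging for the computation done within a round. As far as we know, nothing has been proved about the number of rounds beyond the trivial $\Omega(n)$ and the bound $O(n^2)$ from \eqref{eq:worst}.

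Our lower bounds use only the precaution in the story.

\begin{defi}
Let $p_i(t)$ be the position of robot $i$ after $t$ rounds. The motion is \emph{tethered} if, whenever $|p_i(t)-p_j(t)|\le1$, we have
\par\emph{T-1:} $|p_i(t+1)-p_j(t)|\le 1$, and
\par\emph{T-2:} $|p_i(t+1)-p_j(t+1)|\le 1$.
\end{defi}

In words, neighbors remain neighbors whether one or both of them carry out their moves. Taking $i=j$ shows that steps have length at most one. Every rule which obeys \eqref{eq:adm} is tethered, whatever target it aims for. Preserving visibility edges is the standard way to keep a swarm connected; see the discussion of cohesive convergence in \cite{Ki}. The definition places no limits on memory, randomness, communication or computation. We prove three things, each of which holds a.a.s.

\smallskip
(a) If $\lambda\ge C_1\log n$, then every tethered motion needs at least
\[
\min\{n\lambda^{\gamma},\,(1-o(1))n^2\}
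\]
rounds to merge, where $C_1$ and $\gamma$ are positive absolute constants (Theorem \ref{thm:main} and Corollary \ref{cor:all}). In particular, ASY is superlinear throughout the range considered in \cite{HMZ}.

(b) If $N\ge n^{C_2}$, where $C_2$ is a large absolute constant, then ASY takes $(1+o(1))n^2$ rounds. Thus it exhibits its worst-case order on almost all configurations, and yet it is asymptotically optimal among tethered motions. At these densities the disc may be replaced by any smooth, positively curved convex region, and the swarm then follows the curve shortening flow (Theorem \ref{thm:flow}).

(c) If $\lambda\ge C_1\log n$ and $\delta>0$ is fixed, then some centrally planned tethered motion merges in $O(n^{1+\delta}\lambda)$ rounds (Proposition \ref{prop:upper}). So polynomial density is needed for a quadratic bound in (a).

\smallskip
The constant in (b) is easy to guess. In an infinitely dense swarm, a robot with two diametrically opposite neighbors at distance one cannot move. A disc of radius $R$ should therefore shrink in one round to the disc bounded by the midpoints of its chords of length two, and $R^2$ should drop by one. This operation on convex sets is the one underlying the game-theoretic approach of Kohn and Serfaty \cite{KS} to motion by curvature. Curve shortening has also been used to design rendezvous rules for robots linked in a fixed cycle \cite{SBF}, and Calder and Smart \cite{CS} obtained a curvature flow as the limit of convex hull peeling of random points.

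The difficulty here is that in a finite swarm the interior points move too. Small gaps permit small moves, and these open larger gaps. The obvious estimate lets the gaps grow by a constant factor per round, and so controls only $O(\log\lambda)$ rounds. Our main tool, Lemma \ref{lem:jam}, says that the total speed is bounded by a power \emph{greater than one} of the total displacement so far. That suffices at high density. At lower densities we must also show that the room freed up at the rim of the swarm penetrates the interior only slowly. For this we use the fact that a planar set with no near-integer distances is small.

Section \ref{sect:disc} deals with tethered motions in a disc and Section \ref{sect:flow} with high densities. Section \ref{sect:discuss} describes what remains open.

\section{Tethered rendezvous in a disc}\label{sect:disc}

Implied constants in this section are absolute unless we say otherwise. It is convenient to index the robots by a continuum. A \emph{labelling} of a bounded measurable set $U\subset\R^2$ is a measurable assignment of a robot $i(x)$ to each $x\in U$. We write
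\[
p_t(x):=p_{i(x)}(t),\qquad u_t(x):=p_t(x)-x,\qquad v_t(x):=p_{t+1}(x)-p_t(x),
\]
and drop the subscript when only one round is involved.

We begin with two deterministic lemmas. The first rests on van der Corput's estimate \cite[Ch.~VIII]{St}: for a fixed smooth function $\psi$, and uniformly over arcs $I$ of the unit circle,
\begin{equation}\label{eq:decay}
\int_I\psi(e)\exp(\mathrm{i}\,\xi\cdot e)\,de=O\big((1+|\xi|)^{-1/2}\big).
\end{equation}
The use of this decay to find prescribed distances in well-spread sets goes back to Falconer \cite{F}; see \cite{IL} for discrete sets.

\begin{defi}
Let $0<\alpha\le\frac12$. A point $q$ is \emph{$\alpha$-surrounded} by $U$ if for every unit vector $f$ there is a unit vector $e$ such that $e\cdot f\le-2\alpha$ and $B_\alpha(q+e)\subset U$.
\end{defi}

\begin{lemma}\label{lem:jam}
Consider one round satisfying T-1 and a labelling of $U$. Let $E:=\int_U|u|$, and let $U'$ be the set of $x\in U$ such that $p(x)$ is $\alpha$-surrounded by $U$. Then
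\[
\sup_{U'}|v|\le10\,\alpha^{-1}E^{1/3}\qquad\text{and}\qquad\int_{U'}|v|=O\big(\alpha^{-4}E^{37/36}\big).
\]
\end{lemma}

\begin{proof}
Fix $0<\eta\le\alpha/10$. Let $A$ be the set of $\alpha$-surrounded points from which some robot makes a step $v$ with $\alpha|v|\ge10\eta$. For $q\in A$, take the vector $e$ corresponding to $f=v/|v|$. Every $y\in B_\alpha(q+e)$ satisfies $(y-q)\cdot v\le-10\eta$. If such a $y$ is the position of a neighbor, then T-1 gives $1\ge|y-q-v|^2\ge|y-q|^2+20\eta$. Hence there is no robot in
\[
R_q:=\{y\in B_\alpha(q+e):1-10\eta<|y-q|\le1\}\subset U.
\]
This region contains a disc of radius $2\eta$, and $|u|\ge\eta$ on the concentric disc of radius $\eta$. So $A$ is empty unless $\eta\le E^{1/3}$, which proves the first assertion.

We next bound the area of the $\eta$-neighborhood $A_\eta$ of $A$. Cut the unit circle into $O(1/\alpha)$ arcs $I$ with lengths between $\alpha/20$ and $\alpha/10$. Let $\mu_I$ be the image of arc length on $I$ under dilation by $1-5\eta$. Fix a smooth, even probability density $\phi_0$ supported in $B_1(0)$, and put
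\[
\phi(y):=\eta^{-2}\phi_0(y/\eta),\qquad k_I:=\mu_I*\phi*\phi.
\]
Suppose that $q\in A$, that $I$ contains the vector $e$ chosen for $q$, and that $w\in B_\eta(q)$. Then $k_I(\cdot-w)$ is supported in $R_q$. It therefore has integral $|I|$ over $U$ and vanishes at every robot. Put $h:=\eta^{3/4}$ and $X:=\{x\in U:|u(x)|>h\}$. We have shown that $F_I(w)+G_I(w)=|I|$, where
\[
F_I(w):=\int_Xk_I(x-w)\,dx,\qquad G_I(w):=\int_{U\setminus X}\big[k_I(x-w)-k_I(p(x)-w)\big]\,dx.
\]
Thus $A_\eta$ is covered by the sets $\{F_I\ge|I|/2\}$ and $\{G_I\ge|I|/2\}$. Since $\|F_I\|_1=|I||X|$, a set of the first kind has area at most $2|X|\le2E\eta^{-3/4}$.

For the second kind, write $G_I(w)=-\int\nabla k_I(y-w)\cdot dV(y)$, where $V$ is the vector measure
\[
V:=\int_{U\setminus X}\int_0^1u(x)\,\delta_{x+su(x)}\,ds\,dx.
\]
Its total variation is at most $E$, and its variation on a disc of radius $\eta$ is at most $\pi h(h+\eta)^2$. Hence
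\[
\|V*\phi\|_2^2\le\|V*\phi\|_1\|V*\phi\|_\infty=O(Eh^3\eta^{-2}).
\]
By \eqref{eq:decay}, $|\xi||\widehat{\mu_I}(\xi)||\widehat\phi(\xi)|=O(\eta^{-1/2})$. Plancherel's theorem now gives $\|G_I\|_2^2=O(Eh^3\eta^{-3})=O(E\eta^{-3/4})$. Applying Chebyshev's inequality and summing over $I$, we find that
\[
|A_\eta|=O(\alpha^{-3}E\eta^{-3/4}).
\]

Finally, let $h':=\eta^{11/12}$. By considering a maximal $2\eta$-separated subset of $A$, we see that $|A_{h'}|=O((h'/\eta)^2|A_\eta|)$. If $p(x)\in A$, then $x\in A_{h'}$ or $|u(x)|\ge h'$. Therefore
\[
|\{x\in U':\alpha|v(x)|\ge10\eta\}|\le|A_{h'}|+E/h'=O(\alpha^{-3}E\eta^{-11/12}).
\]
The set on the left is empty if $\eta>\min\{\alpha/10,E^{1/3}\}$. Integrating over $\eta$ and multiplying by $10/\alpha$ completes the proof.
\end{proof}

For fixed $\delta$, the next lemma is a theorem of Konyagin \cite{K}; see \cite{GM} for recent developments. We need polynomial dependence on $\delta$, so we include a proof by his method, for which we claim no novelty. (To our recollection, a sharper dependence has been announced by P.~Chojecki, also using Abel-summed Bessel kernels.)

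\begin{lemma}\label{lem:kon}
Let $0<\delta<\frac12$ and $L\ge1$. Suppose that all distances between distinct points of $Z\subset\R^2$ lie in $[1,L]$ and differ from every integer by at least $\delta$. Then $Z$ has $O(\delta^{-14}L^{1/2})$ points.
\end{lemma}

\begin{proof}
For $s>0$ and $z=\exp(-s+2\pi\mathrm{i}\rho)$, let
\[
P(\rho):=\sum_{k\ge1}k\exp(-sk)\cos\Big(2\pi k\rho-\frac\pi4\Big)=\operatorname{Re}\Big[\exp\Big(-\frac{\pi\mathrm{i}}4\Big)\frac{z}{(1-z)^2}\Big].
\]
Let $\rho$ be at least $\delta$ from the integers. At $s=0$ the right-hand side equals $-1/(4\sqrt2\sin^2\pi\rho)$, and its derivative in $s$ is $O(\delta^{-3})$ for $s\ge0$. Taking $s$ to be a small constant times $\delta^3$, we get $P(\rho)\le-\frac1{10}$.

Put $H(\rho):=\sum_{k\ge1}k^{3/2}\exp(-sk)J_0(2\pi k\rho)$, so that $H(0)=O(s^{-5/2})$. The Bessel asymptotics $J_0(w)=\sqrt{2/\pi w}\cos(w-\frac\pi4)+O(w^{-3/2})$ give
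\[
H(\rho)=\frac{P(\rho)}{\pi\sqrt\rho}+O(s^{-1}\rho^{-3/2})\le-\frac1{40\sqrt\rho},
\]
provided also that $\rho\ge C/s$ for a suitable constant $C$. The function $x\mapsto H(|x|)$ is positive definite, being the Fourier transform of a positive measure carried by circles. So if $M$ points of $Z$ are $C/s$-separated, then $0\le MH(0)-M(M-1)/(40\sqrt L)$, and $M=O(s^{-5/2}\sqrt L)$. A maximal such subset contains a proportion $\Omega(s^2)$ of $Z$. Since $s^{-9/2}=O(\delta^{-14})$, we are done.
\end{proof}

Now place $N$ robots independently and uniformly in $\D:=B_n(0)$, with $\lambda\ge C_1\log n$ for a sufficiently large constant $C_1$. Let $G$ be the initial visibility graph. Label each $x\in\D$ by the robot initially nearest to it, breaking ties by index. We fix the parameters
\begin{equation}\label{eq:par}
\theta:=\frac1{3700},\qquad\eps:=\min\{\lambda,n\}^{-1/5},\qquad\ell:=1-2\eps,\qquad\beta:=\eps^{\theta/8},\qquad W:=\beta^5n.
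\end{equation}
Thus $\eps,\beta\to0$ and $W\ge\eps n\ge\eps^{-4}$. Let $\D':=B_{n-W}(0)$. Call $x\in\D'$ \emph{regular} if every point of $B_{\eps^{-2}}(x)$ is initially within $\eps$ of a robot. The next lemma contains all that Theorem \ref{thm:main} needs from the randomness.

\begin{lemma}\label{lem:graph}
A.a.s.\ the following hold.
\par (i) Every point of $\D$ is initially within $\frac1{10}$ of a robot. In particular, $G$ is connected.
\par (ii) For all $x,y\in\D'$, the distance in $G$ from $i(x)$ to $i(y)$ is at most $(1+3\eps)|x-y|+O(1)$.
\par (iii) In every disc of radius $2W$ contained in $\D'$, both the area of the irregular points and the number of irregular points of $\Z^2$ are $O(\eps^2W^2)$.
\end{lemma}

\begin{proof}
Part (i) follows from a union bound over $O(n^2)$ discs of radius $\frac1{100}$.

Cut each unit lattice square into small squares of side $1/\lceil2/\eps\rceil$, and let $\omega\ge\eps^2/9$ be their area. A point farther than $\eps$ from all robots lies in an empty small square. Let $Q\subset\D$ be a union of unit lattice squares and let $k:=\lceil(1+\eps^8|Q|)/\omega\rceil$. Since $\lambda\omega\ge\eps^{-3}/9$, the probability that $Q$ contains $k$ empty small squares is at most
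\[
\binom{|Q|/\omega}{k}\exp(-\lambda\omega k)\le\big(3\eps^{-8}\exp(-\lambda\omega)\big)^k\le\exp(-\lambda/2)\le n^{-5}.
\]
We apply this to $O(n^4)$ sets $Q$. For lattice points $z,z'\in\D$ we take the unit squares in $\D$ which come within distance $3$ of $[z,z']$, and for each $z$ we take those which meet $B_{3W}(z)$. A.a.s., in each of these sets the empty small squares have total area at most $1+\eps^8|Q|$.

For (iii), there are then $O(\eps^6W^2)$ relevant empty squares, and each causes irregularity only within distance $\eps^{-2}+1$ of itself.

For (ii), let $e$ be the direction from $x$ to $y$, and consider the points $x+\xi+j\ell e$ for $0\le j\le|x-y|/\ell$. By averaging over $\xi\in B_1(0)$, we may choose $\xi$ so that only $O(1+\eps^8|x-y|)$ of them lie in empty small squares. If two consecutive points both avoid these squares, their robots are neighbors, since $\ell+2\eps=1$. Every other step, and the connection to each of $x$ and $y$, costs $O(1)$ edges by (i). Adding up gives (ii).
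\end{proof}

We can now state the first main result. It says that for a superlinear time there is no macroscopic convergence at all.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,\gamma_1>0$ for which the following holds. Let $N$ robots be placed independently and uniformly in a disc of radius $n$, with $\lambda\ge C_1\log n$, and put $\Lambda:=\min\{\lambda,n\}^{\gamma_1}$. Then a.a.s., in every tethered motion, every robot which starts within $(1-2/\Lambda)n$ of the center stays within $n/\Lambda$ of its starting point for the first $n\Lambda$ rounds.
\end{theorem}

\begin{proof}
Take $\gamma_1=\theta/80$, so that $\Lambda=\beta^{-1/2}$. Fix a configuration satisfying Lemma \ref{lem:graph} and any tethered motion. By T-2 the edges of $G$ are never lost, so
\begin{equation}\label{eq:stretch}
|p_t(x)-p_t(y)|\le(1+3\eps)|x-y|+O(1)\qquad(x,y\in\D',\ t\ge0).
\end{equation}

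If $p,p'$ are the positions of two neighbors, we call $\sigma:=1-e\cdot(p'-p)$ the \emph{slack} from $p$ to $p'$ in direction $e$. It is nonnegative, and in fact
\begin{equation}\label{eq:straight}
|p'-p-e|^2\le2\sigma.
\end{equation}
Suppose a robot at $p$ has neighbors at $p_-$ and $p_+$, with slack $\sigma_-$ from $p_-$ to $p$ and slack $\sigma_+$ from $p$ to $p_+$, both in direction $e$. A point within distance one of both $p_\pm$ has squared distance at most $1-\frac14|p_+-p_-|^2\le\sigma_-+\sigma_+$ from their midpoint. By T-1 this applies to both the old and the new position of the robot. So its step $v$ satisfies
\begin{equation}\label{eq:speed}
|v|^2\le4(\sigma_-+\sigma_+).
\end{equation}

The proof has four steps. In the first two the round is fixed, and we write
\begin{equation}\label{eq:sigma}
\sigma(x,e):=1-e\cdot\big(p(x+\ell e)-p(x)\big)=2\eps-e\cdot\big(u(x+\ell e)-u(x)\big).
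\end{equation}
If $x$ is within $\eps^{-2}-1$ of a regular point, then $i(x)$ and $i(x+\ell e)$ are neighbors, and $\sigma(x,e)$ is a slack. In any case $\sigma(x,e)=O(1)$ when both points lie in $\D'$, by \eqref{eq:stretch}.

\medskip\noindent
{\sc Step 1:} \emph{Locally, speed is superlinear in slack.} For a regular point $z$, put
\[
M(z):=\int_{B_1(z)}|v|,\qquad S(z):=\eps+\int_{B_{20}(z)}\int\sigma(x,e)\,de\,dx.
\]

\begin{claim}\label{clm:local}
$M(z)=O(S(z)^{37/36})$.
\end{claim}

\emph{Proof of Claim.} As $M(z)\le\pi$, we may assume that $S=S(z)$ is less than a small constant. We first show, in the spirit of Korn's inequality, that $u$ is within $O(S)$ in $L^1$ of a $C^1$ function.

By \eqref{eq:straight}, $|u(x+\ell e)-u(x)|^2=O(\sigma(x,e)+\eps^2)$. The sum of two independent uniformly directed steps of length $\ell$ has a density bounded below on $B_1(0)$. Hence
\[
\int_{B_{19}(z)}\int_{B_1(x)}|u(y)-u(x)|^2\,dy\,dx=O(S).
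\]
Comparing the means of $u$ on overlapping discs of radius $\frac12$, we find a constant vector $a$ such that $u^\circ:=(u-a)1_{B_{12}(z)}$ has $\|u^\circ\|_2^2=O(S)$.

Define an operator on vector fields by
\[
\mathcal{T}g(x):=2\int\big(e\cdot g(x+\ell e)\big)\,e\,de.
\]
It fixes constants, has range less than one and is bounded on $L^1$. By \eqref{eq:sigma}, on $B_{11}(z)$ we have $\mathcal{T}u^\circ-u^\circ=-2\int\sigma(\cdot,e)\,e\,de$. Putting $g:=\mathcal{T}^5u^\circ$ and telescoping, we get
\begin{equation}\label{eq:korn}
\int_{B_7(z)}|u-a-g|=O(S).
\end{equation}
By \eqref{eq:decay}, the Fourier multiplier of $\mathcal{T}^5$ is $O((1+|\xi|)^{-5/2})$. The Sobolev embedding $H^{5/2}(\R^2)\subset C^1$ therefore gives $\|g\|_{C^1}=O(\sqrt S)$.

It follows that $\Psi(x):=x+a+g(x)$ is a diffeomorphism of the plane, with Jacobian between $\frac12$ and $2$, and that $U:=\Psi(B_7(z))$ contains $B_6(z+a)$. Label $U$ by assigning the robot $i(x)$ to $\Psi(x)$. For this labelling, \eqref{eq:korn} says that $E=O(S)$.

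If $x\in B_1(z)$, the bound on $\|u^\circ\|_2$ provides a $y\in B_{1/2}(x)$ with $|u(y)-a|\le\frac12$. The robots $i(x)$ and $i(y)$ are neighbors, so $p(x)\in B_3(z+a)$. Thus $p(x)$ is $\frac12$-surrounded by $U$, and Lemma \ref{lem:jam} proves the Claim.

\medskip\noindent
{\sc Step 2:} \emph{The same is true on a large scale.} Summing Claim \ref{clm:local} is not enough, because the slack might be concentrated in a few places where the robots move quickly. We bound the number of such places by a discrete version of a familiar area argument for monotone maps (compare \cite{AA}).

\begin{claim}\label{clm:bulk}
Suppose that $B_{2W}(z_0)\subset\D'$, that $\eps\le m\le1$, and that $|u|\le mW$ on $B_{2W}(z_0)$. Then the mean of $|v|$ over $B_W(z_0)$ is $O(m^{1+\theta})$.
\end{claim}

\emph{Proof of Claim.} Cover $B_W(z_0)$ by the discs $B_1(z)$ with $z\in\Z^2\cap B_{W+1}(z_0)$. The irregular $z$ contribute $O(\eps^2W^2)$ to the integral of $|v|$, which is acceptable. From now on $z$ ranges over the regular ones.

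Integrate \eqref{eq:sigma} over $x\in B_{W+21}(z_0)$. The terms involving $u$ cancel except on a set of area $O(W)$, so the integral is $O(mW^2)$. The negative part of $\sigma$ contributes $O(\eps^2W^2)$ by Lemma \ref{lem:graph}(iii). Hence $\sum_zS(z)=O(mW^2)$.

Let $r:=m^{1/100}$, and call $z$ \emph{fast} if $M(z)\ge r$. For the other $z$, Claim \ref{clm:local} gives
\[
M(z)\le r^{1/37}M(z)^{36/37}=O(m^\theta S(z)),
\]
so together they contribute $O(m^{1+\theta}W^2)$. It remains to count the fast points.

Let $\bar p(x)$ and $\bar\sigma(x,e)$ be the means of $p$ and $\sigma(\cdot,e)$ over $B_2(x)$. On $B_{W+3}(z_0)$ define
\[
F(x):=(1+4m)x-\bar p(x).
\]
By hypothesis, $F$ takes its values in a disc of radius $O(mW)$. By \eqref{eq:stretch}, $p$ has bounded oscillation on discs of bounded radius, so $F$ has Lipschitz constant $O(1)$. Using \eqref{eq:stretch} again, and the inequality $(1+4m)\ell\ge1$, we also have
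\begin{align}
|F(x)-F(y)|&\ge m|x-y|-O(1),\label{eq:coarse}\\
e\cdot\big(F(x+\ell e)-F(x)\big)&\ge\bar\sigma(x,e).\label{eq:fine}
\end{align}
For $x\in B_1(z)$, \eqref{eq:speed} says that $|v(x)|^2\le4\sigma(x-\ell e,e)+4\sigma(x,e)$. So, by the Cauchy--Schwarz inequality, there is a constant $c_0>0$ such that $\bar\sigma(z,e)\ge c_0r^2$ for every fast $z$ and \emph{every} direction $e$.

Let $\delta$ be a sufficiently small constant times $r^2$. Cover the range of $F$ by $O((mW/\delta)^2)$ squares of diameter $\delta$, and suppose that two distinct fast points $z,z'$ are mapped into the same square. By \eqref{eq:coarse}, $|z-z'|=O(1/m)=o(\eps^{-2})$. Let $e$ be the direction from $z$ to $z'$, and suppose that $|z-z'|/\ell$ is within $\delta$ of an integer $k$, necessarily positive. Since $z$ is regular, $\bar\sigma(z+j\ell e,e)\ge0$ for $0\le j<k$. Summing \eqref{eq:fine} gives
\[
c_0r^2\le e\cdot\big(F(z+k\ell e)-F(z)\big)\le|F(z')-F(z)|+O(\delta)=O(\delta),
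\]
which contradicts the choice of $\delta$.

Thus, after dilation by $1/\ell$, Lemma \ref{lem:kon} applies with $L=O(1/m)$ to the fast points mapped into any one square. The total number of fast points is therefore
\[
O\big((mW/\delta)^2\,\delta^{-14}m^{-1/2}\big)=O\big(r^{-32}m^{3/2}W^2\big)=O\big(m^{1.18}W^2\big).
\]
Each contributes at most $\pi$, and the Claim follows.

\medskip\noindent
{\sc Step 3:} \emph{A taut string moves slowly.} Near the rim of the swarm the hypothesis of Claim \ref{clm:bulk} will be unavailable. There we use the following estimate instead.

\begin{claim}\label{clm:string}
Let $\eps\le m\le1$ and let $L\ge1/m$ be an integer. Suppose that the two points $x\pm3Le$ lie in $\D'$ and satisfy $|u_{t_0}(x\pm3Le)|\le mL$. Then $|p_t(x)-p_{t_0}(x)|=O(\sqrt m\,L)$ for $t_0\le t\le t_0+L$.
\end{claim}

\emph{Proof of Claim.} Concatenate shortest paths in $G$ from $i(x-3Le)$ to $i(x)$ and from $i(x)$ to $i(x+3Le)$. Each has at least $2L$ edges. Let $q_k(t)$ be the positions of the successive robots on this walk, indexed so that $q_0(t)=p_t(x)$. By Lemma \ref{lem:graph}(ii), the total slack of the walk in direction $e$ at time $t_0$ is at most
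\[
6L(1+3\eps)+O(1)-(6L-2mL)=O(mL).
\]
Let $\Sigma_j(t):=2j-e\cdot(q_j(t)-q_{-j}(t))$ be the total slack between robots $-j$ and $j$. By T-1,
\[
e\cdot q_j(t+1)\ge e\cdot q_{j+1}(t)-1,\qquad e\cdot q_{-j}(t+1)\le e\cdot q_{-j-1}(t)+1.
\]
Hence $\Sigma_j(t+1)\le\Sigma_{j+1}(t)$, and so $\Sigma_L(t)=O(mL)$ throughout $t_0\le t\le t_0+L$.

By \eqref{eq:speed} and Cauchy--Schwarz, the center of mass of $q_0,\dots,q_{L-1}$ moves by $O(\sqrt m)$ in each of these rounds. By \eqref{eq:straight} and Cauchy--Schwarz, $|q_k-q_0-ke|=O(\sqrt m\,L)$ for $0\le k<L$. So at each of these times the center of mass is within $O(\sqrt m\,L)$ of $q_0+\frac{L-1}2e$. This proves the Claim.

\medskip\noindent
{\sc Step 4:} \emph{A slowly receding barrier.} Put $m_0:=\eps^{7/8}$ and $m_1:=\eps^{1/4}$, so that $m_0^\theta=\beta^7$ and $m_1^\theta=\beta^2$. For $0\le t\le n\beta^{-1/2}$, let
\[
\rho(t):=n-5W-\beta t,\qquad b(x,t):=m_0+m_1\exp\Big(\frac{|x|-\rho(t)}W\Big).
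\]
We prove by induction on $t$ that
\begin{equation}\label{eq:barrier}
|u_t(x)|\le W\,b(x,t)\qquad\text{whenever }|x|\le\rho(t)+2W.
\end{equation}
This implies the theorem: take $x$ to be the starting point of a robot, and note that $\rho(t)\ge(1-2/\Lambda)n$ and $W\le n/\Lambda$. For $t=0$, \eqref{eq:barrier} follows from Lemma \ref{lem:graph}(i). Let $t\ge1$ and assume it at all earlier times.

\emph{Case 1: $|x|\le\rho(t)$.} For $y\in B_W(x)$, lying in direction $e$ from $x$, \eqref{eq:stretch} gives $-e\cdot u_t(x)\le|u_t(y)|+O(\eps W)$. Averaging over the sector in which $-e\cdot u_t(x)\ge\frac12|u_t(x)|$, we obtain
\[
|u_t(x)|=O\Big(\eps W+W^{-2}\int_{B_W(x)}|u_t|\Big).
\]
At each time $s<t$, the induction hypothesis allows us to apply Claim \ref{clm:bulk} with $z_0=x$ and $m=8b(x,s)$. Since $|u_t|\le\frac1{10}+\sum_{s<t}|v_s|$, summing a geometric series gives
\begin{align*}
|u_t(x)|&=O\Big(\eps W+\sum_{s<t}b(x,s)^{1+\theta}\Big)\\
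&=O\Big(\eps W+n\beta^{-1/2}m_0^{1+\theta}+\frac W\beta\,m_1^{1+\theta}\exp\Big(\frac{|x|-\rho(t)}W\Big)\Big)=O\big(\beta W\,b(x,t)\big).
\end{align*}
The implied constant is absolute and $\beta\to0$, so \eqref{eq:barrier} holds.

\emph{Case 2: $\rho(t)<|x|\le\rho(t)+2W$.} Let $L:=\lceil W/\beta^2\rceil$ and $t_0:=\max\{0,t-L\}$, and take $e$ perpendicular to $x$. Since $L^2/n=O(\beta W)$, each of the three points $y\in\{x,x\pm3Le\}$ satisfies $|y|\le\rho(t)+3W$, and in particular lies in $\D'$. If $t_0>0$, then $|y|-\rho(t_0)\le3W-W/\beta$, and the induction hypothesis gives
\[
|u_{t_0}(y)|\le W\big(m_0+\exp(3-1/\beta)\big)\le2m_0W\le m_0L.
\]
If $t_0=0$, the bound $|u_{t_0}(y)|\le m_0L$ follows from Lemma \ref{lem:graph}(i). By Claim \ref{clm:string},
\[
|u_t(x)|=O(\sqrt{m_0}\,L)=O(\eps^{7/16-\theta/4}W)=o(m_1W).
\]
As $b(x,t)\ge m_1$, this completes the induction.
\end{proof}

In the other direction, the delay caused by the tethers is at most roughly linear in the density.

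\begin{prop}\label{prop:upper}
Fix $\delta>0$. In the setting of Theorem \ref{thm:main}, there a.a.s.\ exists a tethered motion which merges in $O(n^{1+\delta}\lambda)$ rounds, where the implied constant depends on $\delta$.
\end{prop}

\begin{proof}
If $\lambda>n$, use \eqref{eq:worst}. Otherwise let $b:=n^{-\delta}/\lambda$ and $k:=\lceil4/\delta\rceil$. Call a pair of robots \emph{critical} if their distance lies in $[1-b,1+b]$. The expected number of trees formed by $k$ critical pairs is $O(N(\lambda b)^k)=o(1)$. So a.a.s.\ each component of the graph of critical pairs has at most $k$ robots.

We first loosen all the edges, treating the components in parallel. Given a component, put the origin at one of its members. By the pigeonhole principle, there is an $s\in\{b(100k)^{-j}:1\le j\le k^2\}$ such that no distance within the component lies in $(1+s/10,1+10ks]$. Move its robots from $p$ to $(1-s)p$, one per round, in order of decreasing $|p|$.

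Each robot moves by at most $2ks\le b/50$. So a non-critical pair never comes within $b/2$ of unit distance, and a critical pair at distance more than $1+10ks$ never become neighbors. Any other critical pair $p,p'$ has $|p-p'|\le1+s/10$. If $p$ moves first, then $|p'|\le|p|\le2k$, and
\[
|(1-s)p-p'|^2=(1-s)|p-p'|^2+s|p'|^2-s(1-s)|p|^2\le(1-s)\Big(1+\frac s{10}\Big)^2+4k^2s^2<1.
\]
After both have moved, their distance is at most $1-s/2$. Thus these $k$ rounds are tethered, and afterwards every edge has length at most $1-cb$, for some $c=c(\delta)>0$.

Let $M:=\lceil2/(cb)\rceil$ and $a:=1/(M+\frac12)$. In one tethered round, every robot can move to a nearest point of $a\Z^2$. Since $a^{-2}=M^2+M+\frac14$, any two neighbors on this lattice have squared distance at most $1-a^2/4$.

Now, in each round, let the robots of greatest height move down by $a/2$. For two moving neighbors, T-2 is clear and T-1 holds by the last observation. A moving robot only gets closer to a stationary one. After $O(n/a)$ rounds all robots lie on one row of the lattice, and a similar horizontal sweep merges them. The total number of rounds is $O(n/b)$.
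\end{proof}

\section{The ASY-algorithm at high density}\label{sect:flow}

Let $K\subset\R^2$ be a convex body whose boundary is $C^\infty$ and has positive curvature. Let $K_\tau$ be its evolution when the boundary moves inwards with speed equal to half the curvature. By the theorem of Gage and Hamilton \cite{GH}, the boundary stays smooth and positively curved, and $K_\tau$ shrinks to a point. The area decreases at rate $\pi$, so this happens at time $\tau_*:=|K|/\pi$. For the unit disc, $\tau_*=1$.

\begin{theorem}\label{thm:flow}
There is an absolute constant $C_2$ for which the following holds. Let $K$ be as above, fix $\tau_1<\tau_*$, and place $N\ge n^{C_2}$ robots independently and uniformly in $nK$. Then a.a.s.
\par (i) every tethered motion needs at least $(1-o(1))\tau_*n^2$ rounds to merge;
\par (ii) under the ASY-algorithm, for all $t\le\tau_1n^2$, the set of robot positions after $t$ rounds is at Hausdorff distance $O(n^{-1/2})$ from $nK_{t/n^2}$, with a constant depending on $K$ and $\tau_1$;
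\par (iii) the ASY-algorithm merges in $(1+o(1))\tau_*n^2$ rounds.
\end{theorem}

\begin{proof}
We take $C_2=1210$. Throughout, $t\le\tau_1n^2$, and implied constants may depend on $K$ and $\tau_1$.

Let $\Phi_t$ be the signed distance to the boundary of $nK_{t/n^2}$, negative inside. It is convex and $1$-Lipschitz, and $0\le\Phi_{t+1}-\Phi_t=O(1/n)$ everywhere. Where $|\Phi_t|\le10$ it is smooth with $|\nabla\Phi_t|=1$. There, by scaling, its derivatives of order $k\le4$ are $O(n^{1-k})$, and $\nabla\Phi_{t+1}-\nabla\Phi_t=O(n^{-2})$. Its Hessian is $\kappa_t\,(\mathrm{Id}-\nabla\Phi_t\otimes\nabla\Phi_t)$, where $\kappa_t=O(1/n)$ is the curvature of the level curve. This differs by $O(|\Phi_t|n^{-2})$ from the curvature at the nearest boundary point. The definition of the flow therefore gives
\begin{equation}\label{eq:flow}
\Phi_{t+1}=\Phi_t+\tfrac12\kappa_t+O\big(|\Phi_t|n^{-2}+n^{-3}\big).
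\end{equation}
Suppose that $\Phi_t(y+ae)=\Phi_t(y-ae)=\zeta$, where $\frac12\le a\le1$ and $|\zeta|\le5$. Subtract and add the two Taylor expansions about $y$, and use \eqref{eq:flow}. The result is
\begin{equation}\label{eq:chord}
e\cdot\nabla\Phi_t(y)=O(n^{-2}),\qquad\Phi_{t+1}(y)=\zeta+O\Big(\frac{1-a}n+\frac{|\zeta|}{n^2}+\frac1{n^3}\Big).
\end{equation}

Let $A$ be a large constant, and put
\[
d_t:=n^{-1/2}(1+A/n^2)^t,\qquad U_t:=\{\Phi_t\le-d_t\}.
\]
The sets $U_t$ decrease with $t$. In Steps 1 and 2 the implied constants rely only on the bounds $n^{-1/2}\le d_t\le n^{-1/3}$, so they do not depend on $A$.

Label each $x\in U_0$ by the robot initially nearest to it. By a union bound, a.a.s.\ $|u_0|\le n^{-603}$ on $U_0$. We assume this from now on. It implies in particular that the visibility graph is connected.

\medskip\noindent
{\sc Step 1:} \emph{The interior stays frozen.}

\begin{claim}\label{clm:inner}
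In every tethered motion, $|u_t|\le n^{-100}$ on $U_t$.
\end{claim}

\emph{Proof of Claim.} Let $\alpha:=n^{-3}$. We first check that if $x\in U_{t+1}$ and $|q-x|\le\alpha$, then $q$ is $\alpha$-surrounded by $U_t$. This is clear if $\Phi_t(x)\le-2$. Otherwise, by continuity, there is a direction $e_0$ with $\Phi_t(x+e_0)=\Phi_t(x-e_0)=:\zeta$. If $\zeta\ge-d_t-5\alpha$, then \eqref{eq:chord} would give
\[
\Phi_{t+1}(x)\ge-d_t-O(d_t/n^2)>-d_{t+1}
\]
for $A$ large, contrary to assumption. Hence $B_{5\alpha}(x\pm e_0)\subset U_t$. Given $f$, one of $\pm e_0$ has nonpositive inner product with $f$. Rotating it towards $-f$ through an angle of at most $3\alpha$ produces the required vector $e$.

Now let $E_t:=\int_{U_t}|u_t|$, so that $E_0=O(n^{-601})$. As long as $E_t\le n^{-600}$ and $|u_t|\le n^{-100}$ on $U_t$, Lemma \ref{lem:jam} gives
\[
\sup_{U_{t+1}}|v_t|\le10n^{-197},\qquad E_{t+1}\le E_t+O\big(n^{12-600\cdot37/36}\big)\le E_t+n^{-604}.
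\]
There are only $O(n^2)$ rounds, so both conditions persist by induction. This proves the Claim. Since $\tau_1<\tau_*$ is arbitrary, part (i) follows.

\medskip\noindent
{\sc Step 2:} \emph{No robot is left behind.}

\begin{claim}\label{clm:outer}
Under the ASY-algorithm, all robots lie in $\{\Phi_t\le d_t\}$ at time $t$.
\end{claim}

\emph{Proof of Claim.} This holds for $t=0$. Assume it at time $t$, and write $d:=d_t$ and $K^+:=\{\Phi_t\le d\}$. Consider a robot which moves from $p$ to $q$. Let $S$ be the smallest closed disc containing its neighbors, with center $c$ and radius $r\le1$. It suffices to show that
\begin{equation}\label{eq:goal}
\Phi_{t+1}(q)\le d+O(d/n^2).
\end{equation}
Since $\Phi_{t+1}-\Phi_t=O(1/n)$, we may assume that $\Phi_t(q)\ge d-O(1/n)$. Now $p,c\in K^+$ and $q$ is at least halfway from $p$ to $c$. By convexity, therefore, $\Phi_t(c)=d+O(1/n)$.

We first estimate $c$ and $r$. Let $\nu:=\nabla\Phi_t(c)$ and write $c-p=-h\nu+s\nu^\perp$. Convexity gives $d\ge\Phi_t(p)\ge\Phi_t(c)+h$, so $h\le O(1/n)$. If $e\cdot\nu\le-3d$, then $p+(1-n^{-100})e\in U_t$. By Claim \ref{clm:inner}, our robot then has a neighbor within $2n^{-100}$ of $p+e$. That neighbor lies in $S$, whence
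\[
0\le1-r^2\le2e\cdot(c-p)+O(n^{-100}).
\]
Taking $e=-\nu$ shows that $h\ge-O(n^{-100})$. Taking $e=-3d\nu\pm\sqrt{1-9d^2}\,\nu^\perp$ shows that $1-r^2+|s|\le6dh+O(n^{-100})$. Hence
\[
|c-p|=O(1/n),\qquad1-r=O(d/n).
\]

We have $\Phi_t(c+re)-d=r\,e\cdot\nu+O(1/n)$, and the error term has angular derivative $O(1/n)$. So $\partial S$ meets $\partial K^+$ in exactly two points $g_\pm=c\pm r\nu^\perp+O(1/n)$. Let $\Gamma:=\partial S\cap K^+$. Of the two closed half-planes bounded by the line $g_-g_+$, let $H$ be the one containing $\Gamma$. By minimality of $S$, every closed semicircle of $\partial S$ contains a neighbor. Neighbors on $\partial S$ lie in $\Gamma$, so $\Gamma$ is at least a semicircle and $c\in H$.

Let $g$ be the midpoint of $g_\pm$. It is within $O(1/n)$ of $c$, and so $|g_\pm-g|=\sqrt{r^2-|g-c|^2}=1-O(d/n)$. By \eqref{eq:chord}, $\Phi_{t+1}(g)=d+O(d/n^2)$, and $\nabla\Phi_{t+1}(g)$ is within $O(n^{-2})$ of the outer unit normal of $H$. Also $|q-g|=O(1/n)$. If $q\in H$, then Taylor's formula gives $\Phi_{t+1}(q)\le\Phi_{t+1}(g)+O(n^{-3})$, and \eqref{eq:goal} follows.

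It remains to show that \eqref{eq:adm} cannot stop the robot before it reaches $H$. We may assume that $p\notin H$, and that the point $q_0$ where $[p,c]$ enters $H$ lies beyond the midpoint of this segment. Put $p^*:=2q_0-p$. We show that $|p^*-y|\le1$ for all $y\in S\cap K^+$, so that $q_0$ is admissible.

Let $o$ be the point where the ray from $c$ through $p$ meets $\partial S$. It lies on the arc $\partial S\setminus\Gamma$, which is at most a semicircle. So each of the two semicircles starting at $o$ contains one of the points $g_\pm$. The points $p$ and $p^*$ lie on opposite sides of $c$ on the line $co$. Hence, along either semicircle, the distance to $p$ increases and the distance to $p^*$ decreases. Each semicircle contains a neighbor, at or beyond $g_\pm$. It follows that $|p-g_\pm|\le1$.

It follows too that the maximum of $|p^*-y|$ on $\Gamma$ is attained at $g_+$ or $g_-$. The same is true on the arc $S\cap\partial K^+$: its curvature is $O(1/n)$, so $|p^*-y|^2$ is a convex function of arc length along it. These two arcs bound $S\cap K^+$, so we need only check that $|p^*-g_\pm|\le1$. Choose coordinates in which $g_\pm=(\pm a,0)$, $c=(0,-b)$ and $p=(p_1,p_2)$, with $b\ge0$ and $p_2>0$. Then
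\[
p^*=\Big(\frac{b-p_2}{b+p_2}\,p_1,\,-p_2\Big),
\]
and so $\max|p^*-g_\pm|\le\max|p-g_\pm|\le1$. This proves the Claim.

\medskip
Since $d_t=O(n^{-1/2})$ once $A$ is fixed, the two Claims give part (ii). After $\lfloor\tau_1n^2\rfloor$ rounds the configuration is still connected and has diameter at most $n\operatorname{diam}K_{\tau_1}+O(1)$. By \eqref{eq:worst}, it merges within a further $C(n\operatorname{diam}K_{\tau_1})^2$ rounds, where $C$ is absolute. As $\operatorname{diam}K_{\tau_1}\to0$ when $\tau_1\to\tau_*$, this and part (i) give part (iii).
\end{proof}

\begin{cor}\label{cor:all}
There is an absolute constant $\gamma>0$ such that, in the setting of Theorem \ref{thm:main}, a.a.s.\ every tethered motion needs at least $\min\{n\lambda^\gamma,(1-o(1))n^2\}$ rounds to merge.
\end{cor}

\begin{proof}
If $N\ge n^{C_2}$, use Theorem \ref{thm:flow}(i). Otherwise $\min\{\lambda,n\}\ge\lambda^{1/C_2}$, and Theorem \ref{thm:main} gives the result with $\gamma=\gamma_1/C_2$.
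\end{proof}

\section{Comments and Questions}\label{sect:discuss}

It is conjectured in \cite{HMZ} that robots which cannot communicate need time $\Omega(n\log n)$, computation included, to achieve any non-trivial convergence. For tethered algorithms, and once $\lambda\ge(\log n)^{1/\gamma_1}$, Theorem \ref{thm:main} gives this bound even if computation and communication are free. It says nothing about algorithms which let go of some neighbors. It does show that a linear-time algorithm for these configurations must violate T-1 or T-2, whatever other powers the robots have.

The constants in our proofs, $\gamma_1=1/296000$ and $C_2=1210$, are poor, and we have not tried to optimise them. Proposition \ref{prop:upper} shows that Corollary \ref{cor:all} is false for $\gamma>1$, and that Theorem \ref{thm:flow}(i) is false for $C_2<3$.

\begin{question}
\emph{Does Theorem \ref{thm:flow} hold for every $C_2>3$? For $\lambda=n^a$ with $a>0$, what is the exponent of $n$ in the duration of the fastest tethered motion?}
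\end{question}

The motion in Proposition \ref{prop:upper} is centrally planned. For ASY itself, below the density of Theorem \ref{thm:flow}, we have no upper bound better than \eqref{eq:worst}. So in that range its running time is shown to be superlinear, but its order is not determined.

\begin{question}
\emph{If $\lambda=C_1\log n$, does the ASY-algorithm a.a.s.\ merge in $o(n^2)$ rounds?}
\end{question}

Finally, in higher dimensions a boundary robot should be held back by the chords which lie in the flattest direction.

\begin{question}
\emph{In $\R^d$ with $d\ge3$, does a polynomially dense swarm running the ASY-algorithm in a smooth convex body shrink with normal speed equal to half the smallest principal curvature?}
\end{question}

\end{document}
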